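# Packing Terminal Backups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph $G$ and a set $T$ of at least 2 terminals, a **backup** is a set of edges that joins every terminal to some other terminal. We ask how many edge-disjoint backups are guaranteed by edge-connectivity, and we study two hypotheses.

In the first case $T$ is $k$-edge-connected in $G$. If $|T|$ is even, we prove that there are at least $\lfloor 2k/3\rfloor-20$ edge-disjoint backups. This is best possible, up to the additive constant, for every even $|T|\ge4$. It is enough that the terminals can be split into $k$-edge-connected pairs. For odd $|T|$ we prove the same bound with $2k/3$ multiplied by $|T|/(|T|+1)$.

In the second case we only assume that $\lambda_G(t,T-t)\ge k$ for every terminal $t$. We obtain $\lfloor 3k/5\rfloor-252$ edge-disjoint backups, so the best coefficient, which we do not determine, lies between $3/5$ and $2/3$. The bound comes from a theorem on disjoint covers in hypergraphs of rank 3. That theorem also shows that the standard linear program of the **Weighted 3-Set Cover Problem** has integrality gap at most $5/3$.

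## 1 Introduction

**Packing problems** for connected subgraphs ask how many edge-disjoint networks of a given kind a well-connected graph must contain. A set $T$ of terminals is **$k$-edge-connected** in $G$ if any two terminals are joined by $k$ edge-disjoint paths. Kriesell [17] conjectured that $G$ then contains $\lfloor k/2\rfloor$ edge-disjoint Steiner trees, and DeVos, McDonald and Pivotto [10] proved that it contains $\lfloor (k-4)/5\rfloor$ of them. For even $|T|$, DeVos and Seymour [11] found $\lfloor k/3\rfloor$ edge-disjoint $T$-joins under the assumption that every $T$-cut has at least $k$ edges.

Steiner trees and $T$-joins are both **backups**: edge sets in which every terminal is connected to at least one other terminal. Anshelevich and Karagiozova [1] showed that a minimum cost backup can be found in polynomial time. Bernáth, Kobayashi and Matsuoka [5] extended this to higher connectivity requirements, with any number of parallel edges allowed, and Fukunaga [13] gave a $4/3$-approximation for the capacitated version. These papers all look for one cheap network. We have not found the corresponding packing question in the literature.

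**Problem 1** (Backup Packing Problem). *Given a graph $G$ and a set $T$ of at least 2 terminals, let $\beta(G,T)$ be the maximum number of edge-disjoint backups. How large must $\beta(G,T)$ be, in terms of the edge-connectivity of the terminals?*

If every node is a terminal, then a backup is an edge cover, and the answer is classical.

**Theorem 2** (Gupta [15]). *A loopless multigraph of minimum degree $k$ has $\lfloor(3k+1)/4\rfloor$ disjoint edge covers, and this bound is tight.*

A lemma of [5], stated below as Lemma 6, identifies what changes when non-terminal nodes are present. Besides paths between terminals, one has to deal with trees that have three terminal leaves. Such a tree contributes to the connectivity of three terminals, but it can serve only one backup. Replacing each of these trees by a suitable path and applying Theorem 2 gives $k/2-O(1)$ backups. Kriesell's conjecture would also give about $k/2$.

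We prove the following results.

1. **Terminals that are $k$-edge-connected.** If $|T|$ is even, then $\beta(G,T)\ge\lfloor2k/3\rfloor-20$ (Theorem 10). The same holds if only the $T$-cuts are assumed to have at least $k$ edges (Corollary 12). The coefficient $2/3$ is best possible for every even $|T|\ge4$ (Theorem 13). For odd $|T|$ we obtain the coefficient $\frac23\cdot\frac{|T|}{|T|+1}$.

2. **Terminals that satisfy the local condition of [5].** If $\lambda_G(t,T-t)\ge k$ for every $t\in T$, then $\beta(G,T)\ge\lfloor3k/5\rfloor-252$ (Corollary 19). This follows from Theorem 14, which gives the same number of disjoint covers in every hypergraph of rank at most 3 and minimum degree at least $k$.

Disjoint covers in hypergraphs of bounded rank were studied by Bollobás, Pritchard, Rothvoß and Scott [6], whose bounds are asymptotically tight for large rank. They point out that little is known for specific small parameters.

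Theorem 14 also implies that Weighted 3-Set Cover has integrality gap at most $5/3$ (Corollary 20). For arbitrary weights the classical bound is $11/6$ [9]. Later approximation ratios, such as $11/6-1/24+\varepsilon$ in [14], are only slightly smaller. For unit weights Berger and Holzman [4] recently proved the sharp bound $3/2$, improving the bound $5/3$ of Fujito and Okumura. Our tightness example is built from one of their hypergraphs.

Section 2 collects the definitions and the known results that we use. Section 3 treats the first case, with a rounding lemma in subsection 3.1, the packing theorem in subsection 3.2 and tightness in subsection 3.3. Section 4 treats the second case. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Hypergraphs and edge-connectivity

Graphs and hypergraphs are finite and may have parallel edges. The **rank** of a hypergraph is the largest size of a hyperedge. The **degree** of a node is the number of hyperedges containing it. An **edge** is a hyperedge of size at most 2, and a **loop** is an edge of size 1. A **cover** of a node set $Z$ is a set of hyperedges whose union contains $Z$. Covers are **disjoint** if no hyperedge belongs to two of them, where parallel copies count as different hyperedges. A set is **odd** if it has odd cardinality, so singletons are odd.

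For a hypergraph $H$, let $d_H(U)$ be the number of hyperedges that meet both $U$ and its complement. The following inequalities can be checked one hyperedge at a time:

$$
d_H(U\cap W)\le d_H(U)+d_H(W),\qquad d_H(U-W)+d_H(W-U)\le d_H(U)+d_H(W). \tag{1}
$$

For disjoint node sets $A$ and $B$, let $\lambda_H(A,B)$ be the minimum of $d_H(U)$ over the sets $U$ that contain $A$ and avoid $B$. For a graph $G$ and a set $T$ of even size, a **$T$-cut** is the set of edges leaving a node set $U$ with $|U\cap T|$ odd.

### 2.2 Splitting off the non-terminal nodes

We use the hypergraph splitting-off theorem in the following form.

**Theorem 3** (Bérczi, Chandrasekaran, Király and Kulkarni [3]). *Let $s$ be a node of a hypergraph. The hyperedges containing $s$ can be partitioned into classes so that replacing each class by its union minus $s$ preserves $\lambda(u,v)$ for all nodes $u,v\ne s$.*

**Corollary 4.** *For every graph $G$ and terminal set $T$, there is a hypergraph $H$ on $T$ with $\lambda_H(t,t')=\lambda_G(t,t')$ for all distinct $t,t'\in T$, whose hyperedges $A$ are contained in pairwise edge-disjoint connected subgraphs $G_A$ of $G$.*

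*Proof.* Start with $G$, each edge being its own subgraph, and apply Theorem 3 to the non-terminal nodes one after another. When a class is merged at $s$, merge the corresponding subgraphs. They all contain $s$, so their union is connected. $\square$

The next observation is standard.

**Claim 5.** *Let $A$ be a set of at least 2 nodes in a connected graph. Two nodes of $A$ can be joined by a path so that, after the edges of the path are deleted, the other nodes of $A$ lie in one component.*

*Proof.* In a rooted spanning tree, take a deepest node whose subtree contains at least two nodes of $A$. Join two of these by their tree path. No further node of $A$ lies below an edge of this path, so the other nodes of $A$ remain connected to the root. $\square$

Under the local condition we use the following consequence of [5, Lemma 24] instead of Corollary 4.

**Lemma 6** (Bernáth, Kobayashi and Matsuoka [5]). *For every graph $G$ and terminal set $T$, there are edge-disjoint trees in $G$, each containing two or three terminals, such that every $t\in T$ lies in at least $\lambda_G(t,T-t)$ of them.*

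### 2.3 Packing edge covers

For a multiset of edges, let $e(U)$ be the number of edges that meet $U$. A cover of an odd set $U$ needs at least $(|U|+1)/2$ edges. The next theorem says that this is nearly the only obstruction to packing covers. Its proof relies on the Goldberg–Seymour conjecture, which was proved in [8].

**Theorem 7** (Cao, Chen, Ding, Jing and Zang [7]). *Let $Z$ be a node set in a graph, with loops allowed, and let $a$ be a real number. If $e(U)\ge a(|U|+1)/2$ for every odd $U\subseteq Z$, then $Z$ has at least $\lfloor a\rfloor-2$ disjoint covers.*

This is [7, Theorem 2.1] with parameters $k=\lfloor a\rfloor-1$ and $\epsilon=0$, after every loop is replaced by an edge to a new node outside $Z$.

## 3 Packing backups for edge-connected terminals

In this section we turn the subgraphs of Corollary 4 into paths between terminals. A fractional choice of paths satisfies the hypothesis of Theorem 7. We first show that such a choice can be made integral at the cost of an additive constant.

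### 3.1 A rounding lemma

A **choice system of width $q$** consists of a node set and finitely many **items**. Each item has a **support** of at most $q$ nodes and a finite list of **options**. An option is a set of pairwise disjoint edges within the support.

A **fractional choice** $x$ assigns to every item a probability distribution on its options. Let $e_x(U)$ be the expected number of chosen edges that meet $U$. This is a linear function of $x$.

The proof of the following lemma combines the rounding method of Beck and Fiala [2] with the uncrossing argument of Jain [16].

**Lemma 8.** *Let $x$ be a fractional choice in a system of width $q$. Suppose that the nodes are partitioned into parts, that each part $P$ has a real target $c_P$, and that*

$$
e_x(U)\ge c_P\,\frac{|U|+1}{2}\qquad\text{for every part } P \text{ and every odd } U\subseteq P. \tag{2}
$$

*Then one option of every item can be chosen so that*

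*(a) every node $v$ lies in at most $e_x(v)+2q-1$ chosen edges, and*

*(b) for every part $P$, the chosen edges contain at least $\lfloor c_P\rfloor-4q$ disjoint covers of $P$.*

*Proof.* We modify the system and $x$ in rounds, maintaining (2). At the start of a round, consider the polytope of fractional choices that satisfy (2) and keep every $e_x(v)$ at its current value. Move $x$ to a vertex of this polytope.

Permanently fix every item whose distribution is concentrated on one option. Fix every item with empty support arbitrarily. Let $I$ be the set of remaining items, and let $V'$ be the union of their supports. If $I=\emptyset$, we stop.

**Claim 9.** *If $I\neq\emptyset$, then $|I|\le2|V'|-1$.*

*Proof.* Call a set tight if it satisfies (2) with equality. Let $a(U)$ be the coefficient vector of $e_x(U)$, restricted to the options of positive probability. Say that two sets overlap if they intersect and neither contains the other.

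Let $U$ and $W$ be overlapping tight sets. They lie in the same part. Both of the following inequalities hold edge by edge:

$$
\begin{aligned}
e_x(U)+e_x(W)&\ge e_x(U\cap W)+e_x(U\cup W),\\
e_x(U)+e_x(W)&\ge e_x(U-W)+e_x(W-U)+\sum_{v\in U\cap W}e_x(v).
\end{aligned}
$$

Use the first if $|U\cap W|$ is odd, and the second otherwise. All sets on the right are then odd, and their lower bounds in (2) add up to the left-hand side. Hence they are all tight, and equality holds for each option of positive probability. So $a(U)+a(W)$ is the sum of the vectors of the sets on the right.

Let $\mathcal L$ be a maximal laminar family consisting of all singletons and some tight sets. We show that its vectors span $a(U)$ for every tight $U$. Otherwise take a counterexample $U$ that overlaps as few members of $\mathcal L$ as possible. By maximality, it overlaps some $W\in\mathcal L$. Since $\mathcal L$ is laminar, each of $U\cap W$, $U\cup W$, $U-W$ and $W-U$ overlaps fewer members than $U$ does. The identity above then puts $a(U)$ in the span, a contradiction.

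Now consider the perturbations of the positive probabilities of items in $I$ that preserve the total for each item. They form a space of dimension at least $|I|$. Their effect on $e_x(U)$ depends only on $U\cap V'$. The nonempty sets $U\cap V'$ with $U\in\mathcal L$ form a laminar family, so there are at most $2|V'|-1$ of them.

If $|I|>2|V'|-1$, some nonzero perturbation preserves $e_x(U)$ for all $U\in\mathcal L$, and hence for all tight sets. This is impossible at a vertex. $\square$

By Claim 9, the supports of the items in $I$ have total size less than $2q|V'|$. So some $v\in V'$ lies in at most $2q-1$ of them. For each of these items, remove $v$ from its support and from the edges of its options, and add one fixed auxiliary loop at $v$.

An option has at most one edge at $v$, so no value $e_x(U)$ decreases. The values $e_x(u)$ for $u\ne v$ do not change. This ends the round. The node $v$ never again lies in the support of an unfixed item, so the process terminates.

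Finally, put the removed nodes back into their edges and delete the auxiliary loops. The value $e_x(v)$ was unchanged until $v$ was removed, if it ever was. At that moment at most $2q-1$ items at $v$ were unfixed. This proves (a).

For an odd set $U\subseteq P$, the chosen edges satisfy

$$
e(U)\ge c_P\frac{|U|+1}{2}-(2q-1)|U|\ge(c_P-4q+2)\frac{|U|+1}{2}.
$$

Now (b) follows from Theorem 7. $\square$

### 3.2 The packing theorem and its consequences

**Theorem 10.** *Suppose that $T$ is partitioned into groups of size at least 2, each of which is $k$-edge-connected in $G$. If every group has even size, then*

$$
\beta(G,T)\ge\left\lfloor\frac{2k}{3}\right\rfloor-20.
$$

*Otherwise, if $s$ is the smallest size of an odd group, then*

$$
\beta(G,T)\ge\left\lfloor\frac{2k}{3}\cdot\frac{s}{s+1}\right\rfloor-20.
$$

*Proof.* Take the hypergraph $H$ of Corollary 4 and discard its hyperedges of size at most 1. Every terminal has degree at least $k$ in $H$. Moreover, $d_H(U)\ge k$ whenever $U\subseteq T$ is not a union of groups.

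We build a choice system of width 5 on $T$, whose edges stand for paths in $G$. Treat each hyperedge $A$ as follows.

- If $|A|$ is even, apply Claim 5 repeatedly in $G_A$ to pair up all of $A$ by edge-disjoint paths.
- If $|A|=3$, create an item whose three options are the three pairs in $A$, each with probability $1/3$.
- If $|A|\ge5$ is odd, apply Claim 5 repeatedly until five nodes of $A$ remain, still in one component. Create an item with five options, each with probability $1/5$. Each option omits a different one of the five nodes and pairs up the other four by edge-disjoint paths in that component.

Each path removed directly by Claim 5 is an item with a single option. For every choice of options, the chosen paths are edge-disjoint in $G$.

**Claim 11.** *Let $j=|U\cap A|\ge1$. The expected number of pairs from $A$ that meet $U$ is at least $(j+1)/3$, unless $j=|A|=3$, in which case it is $j/3$.*

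*Proof.* If $|A|$ is even, the number is at least $\lceil j/2\rceil\ge(j+1)/3$. If $|A|=3$, its expectation is $2/3$, $1$, $1$ for $j=1,2,3$.

Let $|A|\ge5$ be odd. Only one node of $A$ is omitted, so the number is at least $\lfloor j/2\rfloor$. This suffices for $j\notin\{1,3\}$. For $j=1$ the expectation is at least $4/5$. For $j=3$ it is at least $2-3/5\ge4/3$. $\square$

Summing over the hyperedges gives

$$
3e_x(U)\ge k|U|+d_H(U)\qquad\text{for every }U\subseteq T.
$$

Let $U$ be odd. If it is not a union of groups, then $e_x(U)\ge\frac{2k}{3}\cdot\frac{|U|+1}{2}$. Otherwise it contains an odd group, so $|U|\ge s$ and

$$
e_x(U)\ge\frac{k|U|}{3}\ge\frac{2k}{3}\cdot\frac{s}{s+1}\cdot\frac{|U|+1}{2}.
$$

Lemma 8, with $q=5$ and the single part $T$, gives the stated number of disjoint covers of $T$. The paths belonging to one cover form a backup, and these backups are edge-disjoint. $\square$

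**Corollary 12.** *If $|T|$ is even and every $T$-cut of $G$ has at least $k$ edges, then $\beta(G,T)\ge\lfloor2k/3\rfloor-20$.*

*Proof.* Take a Gomory–Hu tree on the terminals and delete its edges of value less than $k$. Each deleted edge represents a cut of size less than $k$, so it splits $T$ into two even sets. Hence all the resulting components have even size. Each of them is $k$-edge-connected in $G$, so Theorem 10 applies. $\square$

### 3.3 Tightness

The hypergraph in the next proof, and the bound on the size of its covers, come from Berger and Holzman [4, Example 1.7].

**Theorem 13.** *For every $k\ge1$ and $m\ge2$, there is a graph $G$ with a $k$-edge-connected set $T$ of $2m$ terminals such that $\beta(G,T)\le2\lceil k/3\rceil$.*

*Proof.* Split $T$ into pairs $P_1,\dots,P_m$, with indices taken modulo $m$. Consider the $2m$ triples $P_i\cup\{v\}$ with $v\in P_{i+1}$.

Every nonempty proper subset $U$ of $T$ splits at least three of these triples. Indeed, if $U$ splits some $P_i$, then it splits both triples containing $P_i$ and at least one triple containing $P_{i-1}$. If $U$ is a union of pairs, then it splits at least four triples.

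Every cover of $T$ has at least $m$ triples. Indeed, a cover with no triple containing $P_i$ must include both triples containing $P_{i-1}$.

For each triple, create $\lceil k/3\rceil$ non-terminal nodes, each adjacent to the three terminals of the triple. The set $T$ is $k$-edge-connected in the resulting graph $G$.

An inclusionwise minimal backup uses at least two edges at every non-terminal node that it touches. Since these nodes have degree 3, edge-disjoint minimal backups share none of them. Each backup touches at least $m$ of the $2m\lceil k/3\rceil$ non-terminal nodes, and the bound follows. $\square$

## 4 Packing backups under the local condition

We now assume only that $\lambda_G(t,T-t)\ge k$ for every terminal $t$. A small odd set of terminals may then be almost isolated from the others. Inside such a set, some trees have to serve all three of their terminals at once. By Lemma 6 it is enough to prove the following.

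**Theorem 14.** *If a hypergraph on a nonempty node set $V$ has rank at most 3 and minimum degree at least $k$, then $V$ has at least $\lfloor3k/5\rfloor-252$ disjoint covers.*

The proof occupies subsections 4.1–4.3. Throughout, let $c=3k/5$. We may assume that $\lfloor c\rfloor>252$.

### 4.1 Reductions and clusters

By removing nodes from hyperedges, we may assume that every degree is exactly $k$. Suppose that some triple has at least $c$ parallel copies. Remove its three nodes from all hyperedges, apply induction if any nodes remain, and add one copy of the triple to each cover. So we may assume that every triple has fewer than $c$ copies.

Pad the smaller hyperedges with new dummy nodes, which need not be covered, until all hyperedges have size 3. Call the result $H$, and write $d=d_H$. For $U\subseteq V$ we have

$$
d(U)\ge k\ \text{ if }|U|\in\{1,2\},\qquad d(U)>3k/5\ \text{ if }|U|=3. \tag{3}
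$$

The first inequality is clear. The second follows from $3k\le3\mu+2d(U)$, where $\mu<c$ is the number of copies of $U$.

Let each hyperedge choose one of its three pairs uniformly at random. A hyperedge with 1, 2 or 3 nodes in $U\subseteq V$ gives a pair meeting $U$ with probability $2/3$, $1$ or $1$. The expected number of pairs meeting $U$ is therefore

$$
f(U)=\frac{k|U|+d(U)}{3}.
$$

Call an odd set $S\subseteq V$ a **cluster** if $f(S)<c(|S|+1)/2$, that is, if

$$
d(S)<\frac{(9-|S|)k}{10}.
$$

By (3), every cluster has 5 or 7 nodes.

**Claim 15.** *Distinct clusters are disjoint.*

*Proof.* Suppose that distinct clusters $S$ and $S'$ intersect, with $|S|\ge|S'|$. The sets $S\cap S'$ and $S-S'$ are nonempty. Let $U$ be the smaller one. By (1), $d(U)\le d(S)+d(S')$.

If $|S|=5$, then $|U|\le2$ and $d(U)<4k/5$. If $|S|=7$, then $|U|\le3$ and $d(U)<3k/5$. Both contradict (3). $\square$

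### 4.2 Short covers of a cluster

Fix a cluster $S$ with $|S|=2p+1$. Define its **deficiency** by $b=b_S=c(p+1)-f(S)$. Then $b>0$ and

$$
3b+d(S)=\begin{cases}2k/5&\text{if }|S|=5,\\ k/5&\text{if }|S|=7.\end{cases} \tag{4}
$$

A **short cover** is a cover of $S$ by $p$ hyperedges contained in $S$. A cover by pairs needs at least $p+1$ of them, so each short cover saves one hyperedge.

**Claim 16.** *After fewer than $b$ short covers of $S$ are deleted, another short cover exists.*

*Proof.* Consider only the remaining hyperedges contained in $S$. By (4), every node of $S$ lies in at least $3k/5$ of them if $|S|=5$, and in at least $4k/5$ of them if $|S|=7$. Suppose that they contain no short cover. We use the fact that pairwise intersecting pairs either have a common node or form a triangle.

Let $|S|=5$. The complements in $S$ of the hyperedges are pairwise intersecting pairs. They have no common node, so they form a triangle. Every hyperedge then contains the two nodes outside the triangle and exactly one node of it. The degrees of the three nodes of the triangle thus add up to at most $k$, a contradiction.

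Let $|S|=7$. Two disjoint hyperedges would extend to a short cover, so the hyperedges pairwise intersect. By the Erdős–Ko–Rado theorem [12], at most 15 distinct triples occur. There are at least $28k/15$ hyperedges, so some triple $A$ has more than $k/15$ copies.

Put $Q=S-A$, and let $t_i$ be the number of hyperedges with exactly $i$ nodes in $Q$. Then $t_3=0$. Counting degrees in $A$ and in $Q$ gives

$$
2t_1+t_2<14k/5,\qquad t_1+2t_2\ge16k/5.
$$

These imply $t_1<4k/5$ and $t_2>6k/5$.

The two-element intersections of hyperedges with $Q$ pairwise intersect, since two disjoint ones would give a short cover together with $A$. If they have a common node, then $t_2\le k$. If they form a triangle, then the fourth node of $Q$ forces $t_1\ge4k/5$. Both are contradictions. $\square$

**Lemma 17.** *There are $\lfloor b\rfloor$ disjoint short covers of $S$ with the following property. If $f'(U)$ is the contribution to $f(U)$ of the hyperedges outside these covers, then*

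$$
f'(U)\ge(c-b)\frac{|U|+1}{2}\qquad\text{for every odd }U\subseteq S. \tag{5}
$$

*Proof.* Claim 16 provides $\lfloor b\rfloor$ disjoint short covers. For any choice of them we have $f'(U)\ge f(U)-pb$, and the following three cases of (5) hold.

- For $U=S$, we get $f'(S)\ge c(p+1)-b-pb=(c-b)(p+1)$.
- A set $U$ of size $2p-1$ is not a cluster, by Claim 15. Hence $f'(U)\ge cp-pb$.
- For a single node $v$, we get $f'(v)\ge\frac23(k-pb)\ge c-b$. The last inequality says $(2p-3)b\le k/5$, which follows from (4).

It remains to consider $|S|=7$ and $|U|=3$. Call such a set $U$ **weak** if $d(U)<3k/5+3b$. If $U$ is not weak, then $f(U)\ge2c+b$, and (5) holds for any choice of the short covers.

Suppose then that a weak set $U$ exists. We choose the short covers more carefully. Put $Q=S-U$. By (1) and (4), both $d(U)$ and $d(Q)$ are less than $4k/5$. So $U$ has more than $k/5\ge3b$ copies, and every node of $Q$ lies in more than $3b$ hyperedges contained in $Q$. We can therefore greedily choose $\lfloor b\rfloor$ disjoint short covers, each consisting of a copy of $U$ and two distinct triples in $Q$.

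Distinct weak sets are disjoint. Otherwise the second inequality of (1), together with (3), would give $2k<8k/5$. Thus every weak set $U'$ equals $U$ or lies in $Q$, and it meets at most two hyperedges of each chosen short cover. Since $f(U')\ge2c$ by (3), we get $f'(U')\ge2c-2b$. $\square$

### 4.3 Combining the covers

Set aside the short covers given by Lemma 17 in every cluster. We define a choice system with the following parts.

- The **outer part** has target $c$. It consists of the nodes of $V$ outside the clusters and one node $y_S$ for each cluster $S$. We regard $y_S$ as the contraction of $S$.
- Each cluster $S$ has an **inner part** with target $c-b_S$. It consists of $S$ and a new node $z_S$, which stands for everything outside $S$.

Every remaining hyperedge of $H$ is an item. It has one option, with probability $1/3$, for each of its three pairs $uv$. If $u$ and $v$ lie in the same cluster, the option is the inner edge $uv$. Otherwise the option consists of

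- the outer edge obtained from $uv$ by contracting the clusters and omitting dummy nodes, and
- an inner edge $wz_S$ for each $w\in\{u,v\}$ that lies in a cluster $S$.

So far the expected degree of both $y_S$ and $z_S$ is $2d(S)/3$. Add **filler loops** to raise these expected degrees to exactly $c$ and $c-b_S$, respectively. The amounts to be added are nonnegative by (4). A fractional amount is realized by an item whose options are a loop and the empty set. The system has width $q=9$, and every edge lies within one part.

**Claim 18.** *This fractional choice satisfies (2).*

*Proof.* Consider first the inner part of a cluster $S$, and write $b=b_S$. For odd subsets of $S$, the inequality is (5). For $\{z_S\}$ it holds with equality.

Let $W\subseteq S$ be nonempty and of even size. If $|W|=|S|-1$, then every edge meeting $S$ also meets $W+z_S$, so (5) for $S$ suffices. In the remaining cases we count the filler loops at $z_S$ and the edges meeting $W$:

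$$
e_x(W+z_S)\ge(c-b)-\tfrac23d(S)+f(W)-3b.
$$

If $|W|=2$, then $f(W)\ge k$ by (3). The right-hand side is at least $2(c-b)$, because $2b+\frac23d(S)\le2k/5$ by (4).

If $|W|=4$ and $|S|=7$, then $f(W)\ge4k/3$. The right-hand side is at least $3(c-b)$, because $b+\frac23d(S)\le2k/15$ by (4).

Now let $X$ be an odd subset of the outer part. Expanding its contracted nodes gives an odd set $U\subseteq V$. If $U$ is a cluster, then $X=\{y_U\}$ and $e_x(X)=c$. Assume that $U$ is not a cluster.

Twice $e_x(X)$ equals the sum of the expected degrees in $X$ plus the expected number of edges with exactly one node in $X$. An uncontracted node has expected degree $2k/3=c+k/15$. A node $y_S$ has expected degree $c$, and its expected number of filler loops is $c-\frac23d(S)>|S|k/15$. Therefore

$$
2e_x(X)\ge c|X|+\frac{k|U|}{15}+\frac23d(U)\ge c|X|+c,
$$

where the last step uses $d(U)\ge(9-|U|)k/10$. $\square$

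*Proof of Theorem 14.* Apply Lemma 8. Take $\lfloor c\rfloor-4q$ disjoint covers of the outer part, and $\lfloor c-b_S\rfloor-4q$ disjoint covers of the inner part of each cluster $S$, each cover using only edges of its own part. An outer edge and some inner edges may come from the same hyperedge, so we have to match these covers consistently.

For each outer cover and each cluster $S$, designate one edge of the cover at $y_S$ as its **representative at $S$**. By Lemma 8(a), at most $6q-1$ chosen edges at $y_S$ are not representatives at $S$. For the same reason, at most $6q-1$ inner covers of $S$ have more than one edge at $z_S$.

Discard the latter inner covers. Also discard an inner cover of $S$ if its edge at $z_S$ comes from a hyperedge whose outer edge is not a representative at $S$. So far at most $12q-2$ inner covers are lost in each cluster.

Let $N=\lfloor c\rfloor-28q$. Keep $N$ outer covers $O_1,\dots,O_N$ and release the other $24q$. An edge of a released cover may be a representative at two clusters. Such edges form a graph of maximum degree at most $24q$ on the clusters. A balanced orientation awards each of them to one of its two clusters, so that every cluster gives up at most $12q$ of them. In each cluster, discard the inner covers that use a hyperedge it has given up.

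Counting its short covers, a cluster $S$ is left with at least

$$
\lfloor b_S\rfloor+\lfloor c-b_S\rfloor-4q-(12q-2)-12q\ge N
$$

disjoint covers. Ignore the filler loops and regard all covers as sets of hyperedges. Each remaining cover of $S$ is of one of two kinds.

- It contains the hyperedge that gives the representative at $S$ of some $O_i$. Its other hyperedges are used by no kept outer cover and by no other cluster.
- All its hyperedges are used by no kept outer cover and by no other cluster.

Add each cover of the first kind to its $O_i$. Different covers of $S$ go to different $O_i$, since $O_i$ has only one representative at $S$. Give each of the other $O_i$ its own cover of the second kind.

If two clusters use the same hyperedge, then both put it in the $O_i$ that already contains it. Hence we obtain $N=\lfloor3k/5\rfloor-252$ disjoint covers of $V$. $\square$

**Corollary 19.** *If $\lambda_G(t,T-t)\ge k$ for every $t\in T$, then $\beta(G,T)\ge\lfloor3k/5\rfloor-252$.*

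*Proof.* Apply Theorem 14 to the terminal sets of the trees in Lemma 6. The trees of one cover form a backup. $\square$

In the **Weighted 3-Set Cover Problem** we are given a hypergraph of rank at most 3 with nonnegative weights $w$ on the hyperedges, and we look for a minimum weight cover of its nodes. A **fractional cover** is a vector $x\ge0$ with $\sum_{A\ni v}x(A)\ge1$ for every node $v$.

**Corollary 20.** *In Weighted 3-Set Cover, the minimum weight of a cover is at most $5/3$ times the minimum weight of a fractional cover.*

*Proof.* Let $x$ be a rational optimal fractional cover, and let $k$ be a large common denominator of its entries. Take $kx(A)$ copies of each hyperedge $A$. Theorem 14 gives $\lfloor3k/5\rfloor-252$ covers of total weight at most $k\,(w\cdot x)$. Take the lightest one and let $k$ tend to infinity. $\square$

## 5 Concluding remarks

Theorems 10 and 13 answer Problem 1, up to an additive constant, for $k$-edge-connected terminal sets of even size at least 4. We have not determined the coefficient for a fixed odd number of terminals, or under the local condition. A positive answer to the following question would give the lower bound $2k/3-O(1)$ in both settings.

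**Problem 21.** *Does every hypergraph of rank at most 3 and minimum degree $k$ have $2k/3-O(1)$ disjoint covers?*

By the proof of Corollary 20, a positive answer would also extend the theorem of Berger and Holzman [4] to arbitrary weights. The factor $3/2$ can already be attained relative to the integral optimum. This follows quickly from the simplex algorithms of [1, 5], although we have not seen it stated.

**Proposition 22.** *Weighted 3-Set Cover has a strongly polynomial $3/2$-approximation algorithm.*

*Proof.* The Simplex $b$-Edge-Cover Problem asks for a minimum cost multiset of given pairs and triples that covers each node $v$ at least $b(v)$ times. By [5, Theorem 30], it is solvable in strongly polynomial time when, for every given triple, its three pairs are also given and their total cost is at most twice the cost of the triple.

Keep only the lightest copy of each hyperedge. Put $b=1$ on the original nodes, and add a new node $z$ with $b(z)=0$. Define the costs as follows.

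- A hyperedge $A$ of size 3 costs $\frac32w(A)$.
- A pair contained in some hyperedge costs the least weight of a hyperedge containing it.
- A pair $vz$ costs the least weight of a hyperedge containing $v$.

The three pairs of a triple $A$ cost at most $3w(A)$ in total, so the condition holds. An optimal cover gives a solution whose cost is at most $3/2$ times its weight. Conversely, replacing each pair or triple of a solution by the hyperedge that defines its cost gives a cover whose weight is at most the cost of the solution. $\square$

## References

[1] E. Anshelevich and A. Karagiozova, *Terminal backup, 3D matching, and covering cubic graphs*, SIAM J. Comput. **40** (2011), 678–708.

[2] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. **3** (1981), 1–8.

[3] K. Bérczi, K. Chandrasekaran, T. Király, and S. Kulkarni, *Splitting-off in hypergraphs*, Proceedings of ICALP 2024.

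[4] E. Berger and R. Holzman, *A sharp bound on the integrality gap in the 3-set cover problem*, arXiv:2606.16921, 2026.

[5] A. Bernáth, Y. Kobayashi, and T. Matsuoka, *The generalized terminal backup problem*, Egerváry Research Group Technical Report TR-2013-07, revised June 2014.

[6] B. Bollobás, D. Pritchard, T. Rothvoß, and A. Scott, *Cover-decomposition and polychromatic numbers*, SIAM J. Discrete Math. **27** (2013), 240–256.

[7] Y. Cao, G. Chen, G. Ding, G. Jing, and W. Zang, *On Gupta's co-density conjecture*, SIAM J. Discrete Math. **37** (2023). Theorem numbers refer to arXiv:1906.06458.

[8] G. Chen, G. Jing, and W. Zang, *Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs*, J. Comb. Optim. (2025); arXiv:1901.10316.

[9] V. Chvátal, *A greedy heuristic for the set-covering problem*, Math. Oper. Res. **4** (1979), 233–235.

[10] M. DeVos, J. McDonald, and I. Pivotto, *Packing Steiner trees*, J. Combin. Theory Ser. B **119** (2016); arXiv:1307.7621.

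[11] M. DeVos and P. Seymour, *Packing T-joins*, J. Graph Theory **45** (2004).

[12] P. Erdős, C. Ko, and R. Rado, *Intersection theorems for systems of finite sets*, Quart. J. Math. Oxford Ser. (2) **12** (1961), 313–320.

[13] T. Fukunaga, *Approximating the generalized terminal backup problem via half-integral multiflow relaxation*, SIAM J. Discrete Math. **30** (2016); arXiv:1409.5561.

[14] A. Gupta, E. Lee, and J. Li, *A local search-based approach for set covering*, Proceedings of SOSA 2023; arXiv:2211.04444.

[15] R. P. Gupta, *On the chromatic index and the cover index of a multigraph*, Theory and Applications of Graphs, Springer, Berlin, 1978.

[16] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica **21** (2001), 39–60.

[17] M. Kriesell, *Edge-disjoint trees containing some given vertices in a graph*, J. Combin. Theory Ser. B **88** (2003), 53–65.
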